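# Exact Connectivity Interdiction in Near-Linear Time for Small Costs or Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity interdiction asks for a set of edges, of total cost within a budget, whose deletion leaves the lightest possible global minimum cut. Huang, Obscura Acosta and Yingchareonthawornchai gave an FPTAS running in $\tilde O(m^2n^4/\varepsilon)$ time, which Cong and Tian improved to $\tilde O(m^2n^3/\varepsilon)$. We find an *exact* optimum in $\tilde O(m\Delta^7)$ time, where $\Delta$ is the smaller of the largest edge cost and the largest edge weight. This is $\tilde O(m)$ for unit costs with arbitrary weights, and for unit weights with arbitrary costs. When both are arbitrary, we obtain error at most $\min\{\varepsilon\,\mathsf{OPT},2w_{\max}\}$ in $\tilde O(m/\varepsilon^2)$ time. We also solve global minimum cut with one budget constraint exactly in $\tilde O(m)$ time, improving on $\tilde O(n^3)$.

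The algorithms are Monte Carlo, the input numbers are integers, and $\tilde O$ hides factors polylogarithmic in the graph size, the largest input number and $1/\varepsilon$. Our main tool is a reduction to instances in which a cut is determined by prefixes of two vertex sequences.

## 1 Introduction

An instance of *connectivity interdiction* [Zen14] consists of a connected undirected multigraph $G=(V,E)$, weights $w:E\to\mathbb Z_{>0}$, costs $c:E\to\mathbb Z_{>0}$ and a budget $b\in\mathbb Z_{>0}$. We may delete edges of total cost at most $b$, and we want the minimum cut of the remaining graph to be as light as possible.

Only deletions inside the final cut matter. This gives the equivalent *$b$-free min-cut* formulation. A *cut* is the set $\delta(S)$ of edges leaving a vertex set $\emptyset\ne S\subsetneq V$. A *pair* $(C,F)$ consists of a cut $C$ and a subset $F\subseteq C$. Its *value* is $w(C\setminus F)$ and its *cost* is $c(F)$. A *solution* is a pair of cost at most $b$, and $\mathsf{OPT}$ is the least value of a solution. On two vertices this is the knapsack problem, so it is NP-hard.

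We write $n=|V|$ and $m=|E|$. The largest weight and cost are $w_{\max}$ and $c_{\max}$, and $W$ is the largest input number. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in $m$, $W$ and $1/\varepsilon$. Zenklusen [Zen14] gave a PTAS, and polynomial exact algorithms for unit costs. The best later bounds we know of are the following.

- For arbitrary costs, Huang, Obscura Acosta and Yingchareonthawornchai [HOY24] gave an FPTAS with running time $O(m^2n^4\varepsilon^{-1}\log(nw_{\max}b))$. Cong and Tian [CT26] reduced this to $\tilde O(m^2n^3/\varepsilon)$, with no dependence on $W$. Both become pseudo-polynomial exact algorithms when an exact knapsack routine is used.
- For unit costs, an optimum can be found in randomized time $\tilde O(m+n^4b)$ [HOY24] or $\tilde O(mn^3)$ [DFGS25].

The two approximation schemes enumerate near-minimum cuts under truncated weights and solve a knapsack problem on each. A graph can have $\Omega(n^3)$ cuts within a factor $3/2$ of the minimum, so a near-linear algorithm has to avoid this enumeration.

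### 1.1 Our Results and Techniques

Our first result removes both the approximation error and the enumeration.

**Theorem 1 (Exact algorithm).** *Let $\Delta=\min\{c_{\max},w_{\max}\}$. An optimal solution can be found with high probability in $\tilde O(m\Delta^7)$ time. In particular, the time is $\tilde O(m)$ if all costs are one or if all weights are one.*

This does not follow by running a fast FPTAS with $\varepsilon<1/\mathsf{OPT}$, because $\mathsf{OPT}$ can be large even when $\Delta=1$. For unrestricted numbers, we bound the error both multiplicatively and additively.

**Theorem 2 (Arbitrary costs and weights).** *For $0<\varepsilon\le1$, a solution of value at most $\mathsf{OPT}+\min\{\varepsilon\,\mathsf{OPT},\,2w_{\max}\}$ can be found with high probability in $\tilde O(m/\varepsilon^2)$ time. The bound $\mathsf{OPT}+2w_{\max}$ alone needs only $\tilde O(m)$ time.*

The method also solves the budgeted minimum cut problem, on which [Zen14] and [DFGS25] rely. The previous bound is $\tilde O(n^3)$, due to Aissi, Mahjoub and Ravi [AMR17].

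**Theorem 3 (Budgeted minimum cut).** *Given $w_1,w_2:E\to\mathbb Z_{\ge0}$ and $b\in\mathbb Z_{>0}$, we can find a cut minimizing $w_1(C)$ subject to $w_2(C)\le b$, or report that none exists, with high probability in $\tilde O(m)$ time.*

The hidden power of $\log(mW)$ is a large constant that we have not optimized. The earlier approximation schemes keep two advantages: they are deterministic, and they are linear in $1/\varepsilon$.

**Our Proof Method.** We pass through the following intermediate problem.

**Definition 1 (Chain instance).** A *$k$-chain instance* is obtained by contracting the parts of a partition of $V$ into *nodes* and deleting loops. Two nodes are named $s$ and $t$. The others are arranged in $k$ disjoint, possibly empty, sequences called *chains*. The instance *captures* $S\subseteq V$ if $S$ consists of $s$ and a prefix of each chain.

The reduction to such instances needs to solve knapsack problems with half the budget. For $X\subseteq E$ and $B\ge0$, let
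$$\operatorname{val}(X,B)=\min\{w(X\setminus F):F\subseteq X,\ c(F)\le B\}.$$

**Definition 2 (Scorer).** An *$(\alpha,\beta)$-scorer with time $T$* is a deterministic data structure that maintains a set $X\subseteq E$ under insertions and deletions. When queried, it implicitly selects $F\subseteq X$ with $c(F)\le b/2+\beta$ and reports the *score* $w(X\setminus F)$. The score must be at most $\alpha\,\mathsf{OPT}/2$ whenever $\operatorname{val}(X,b/2)\le\mathsf{OPT}/2$. Each operation takes time $T$, and the selected set can be listed in $\tilde O(mT)$ time.

**Theorem 4 (Main).** *Suppose that $\mathsf{OPT}>0$ and that we have an $(\alpha,\beta)$-scorer with time $T$. In $\tilde O(mT)$ time we can compute a family of 2-chain instances with $\tilde O(m)$ edges in total, and one pair of cost at most $b+2\beta$. With high probability, at least one of the following holds.*

*(i) Some instance captures a side of the cut of an optimal solution.*

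*(ii) The pair has value at most $\alpha\,\mathsf{OPT}$.*

The theorem allows arbitrary weights and costs, and it loses nothing if the scorer is exact. A 2-chain instance still captures quadratically many cuts. We search them implicitly, by minimizing one Monge matrix subject to a bound on another.

**Other Related Work.** Several ingredients come from earlier papers. Truncated weights are from [HOY24], which builds on [CHN+22]; their Lagrangian interpretation is in [CT26]. We use Karger's tree packing [Kar00], and evaluate cuts with range trees as in [CQ17, HOY24]. Monge matrices, and the idea of locating one part of a cut by following the edges that leave another, appear in algorithms for 2-respecting cuts [MN20, GMW21].

Arranging the vertices along paths that each cross the cut once is inspired by flow augmentation [KKPW21]. Searching from seeds under a volume bound is familiar from local cut algorithms [FNS+20]. On the knapsack side we use proximity [EW20, PRW21] and the usual thinning of dynamic programming tables. Finally, Sun [Sun26] covers all cuts within a fixed factor below $5/4$ of the minimum by a constant number of circular orders. The cuts we need can lie outside that range.

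### 1.2 Organization

Section 2 proves Theorem 4. Section 3 develops the search over two chains and proves Theorems 2 and 3. Section 4 proves Theorem 1. The appendix contains the matrix search and the data structures.

## 2 The Reduction to Two Chains

We begin every algorithm by computing a minimum cut with respect to $c$ in $\tilde O(m)$ time [Kar00]. If its cost is at most $b$, deleting it is optimal. From now on we assume that **every cut costs more than $b$**, that is, $\mathsf{OPT}>0$. We also discard loops.

Fix a root vertex. Among all optimal solutions, fix one of least cost, say $(C^*,F^*)$. Write $C^*=\delta(S^*)$, where $S^*$ avoids the root. The *sides* are $S^*$ and $V\setminus S^*$. We write $E(A,A')$ for the edges between disjoint sets $A$ and $A'$. The *volume* $\operatorname{vol}(A)$ is the sum of the unweighted degrees in $A$.

A *guess* is a choice among $\tilde O(1)$ options. We make $O(1)$ guesses in total and try every combination. Claims about $S^*$ refer to correct guesses. Time and size bounds hold for all guesses.

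**Proof Outline.** We first order the vertices so that each side consists of a few intervals. An exchange argument then lets us find all of these intervals from a single vertex, and we use this to build an 8-chain instance. Finally we remove chains one at a time. Among any three chains, one uses at most half of the optimum's value and at most half of the budget, and such a chain can be contracted into the others.

**Structure of $(C^*,F^*)$.** A *scale* is a function
$$\mu(e)=\min\{w(e)/\hat x,\ c(e)/\hat y\},$$
where $\hat x,\hat y\in[1,mW]$ are powers of two. Thus a scale can be guessed. The *share* of a set $Y\subseteq C^*$ is $(x,y)=(w(Y\setminus F^*),\,c(Y\cap F^*))$. The *scale of $Y$* takes the largest powers of two with $\hat x\le\max\{x,1\}$ and $\hat y\le\max\{y,1\}$.

**Lemma 1.** *Let $Y\subseteq C^*$ have share $(x,y)$ and scale $\mu$.*

*(a) $\mu(Y)<4$.*

*(b) If $U\subseteq E$ and $\mu(U)<\theta\le1$, then $U$ has a partition $U_1,U_2$ with $w(U_1)\le\theta x$ and $c(U_2)\le\theta y$. Each inequality is strict if its right side is positive.*

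*Proof.* For (a), $\mu(Y)\le x/\hat x+y/\hat y<4$. For (b), put $e$ in $U_1$ if $\mu(e)=w(e)/\hat x$, and in $U_2$ otherwise. Then $w(U_1)<\theta\hat x$. If $x>0$, we have $\hat x\le x$. If $x=0$, then $\hat x=1$, and integrality gives $w(U_1)=0$. The argument for $U_2$ is the same. ∎

**Lemma 2 (Exchange).** *Let $S$ be a side and let $\emptyset\ne A\subsetneq S$. Some scale $\mu$ satisfies $\mu(E(A,V\setminus S))<4$ and $\mu(E(A,S\setminus A))\ge1$.*

*Proof.* Let $Y=E(A,V\setminus S)$ have share $(x,y)$ and scale $\mu$, and put $U=E(A,S\setminus A)$. The first inequality is Lemma 1(a).

Suppose that $\mu(U)<1$, and partition $U$ by Lemma 1(b). From the cut $\delta(S\setminus A)=(C^*\setminus Y)\cup U$, delete $(F^*\setminus Y)\cup U_2$. This pair has value $\mathsf{OPT}-x+w(U_1)$ and cost $c(F^*)-y+c(U_2)$. So neither quantity has increased. If $(x,y)\ne(0,0)$, one has decreased, contrary to the choice of $(C^*,F^*)$. If $(x,y)=(0,0)$, then $Y=U=\emptyset$, so the cut $\delta(A)$ is empty. This is also impossible. ∎

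**An order with few changes.** We use the following result of Karger [Kar00], in the form given in [HOY24, Theorem 8] and its proof.

**Theorem 5 (Tree packing).** *In a connected graph with positive weights, $O(\log n)$ spanning trees can be computed in $\tilde O(m)$ time so that, with high probability, every cut of weight at most $2.01$ times the minimum contains at most four edges of one of the trees.*

Tree packing and minimum cut computations are our only randomized steps. By repetition, we take their failure probabilities to be inverse polynomial in $mW$.

In a linear order of the vertices, a *gap* consists of two consecutive vertices. It is a *change* if they lie on different sides. A *run* is a maximal interval contained in one side.

**Lemma 3.** *With $O(1)$ guesses and $\tilde O(m)$ time, we obtain with high probability an order of $V$ that starts at the root and has at most eight changes.*

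*Proof.* Guess $\lambda$ with $\mathsf{OPT}\le\lambda b\le1.01\,\mathsf{OPT}$. As in [HOY24], set $\tilde w(e)=\min\{w(e),\lambda c(e)\}$. For a cut $C$, let $F$ consist of its edges with $\lambda c(e)<w(e)$. If $c(F)>b$, then $\tilde w(C)>\lambda b\ge\mathsf{OPT}$. Otherwise $\tilde w(C)\ge w(C\setminus F)\ge\mathsf{OPT}$. On the other hand,
$$\tilde w(C^*)\le\mathsf{OPT}+\lambda b\le2.01\,\mathsf{OPT}.$$

Apply Theorem 5 to $\tilde w$, and guess a tree with at most four edges in $C^*$. Then $S^*$ is the symmetric difference of at most four rooted subtrees. Each of them is an interval in preorder. ∎

In this order $S^*$ has at most four runs, and its complement has at most five.

**Finding a side from one vertex.** Given a side $S$, the *head* of a list of vertices is its longest prefix contained in $S$.

**Lemma 4.** *Let $H$ be $G$, or a graph obtained from $G$ by contracting a subset of $V\setminus S^*$. Suppose its vertices are numbered $1,2,\dots$ in an order with at most eight changes. Let $S$ be a side, and suppose we are given $s\in S$ and $\nu\ge\operatorname{vol}_H(S)$. With $O(1)$ guesses and $\tilde O(\nu)$ time, we obtain at most 11 lists, each of volume at most $\nu$, whose heads cover $S$.*

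*Proof.* Start with the list $(s)$, and let $A$ denote the union of the current heads. While $A\ne S$, we add two lists whose heads cover a run of $S$ not yet contained in $A$. At most five rounds are needed, and we guess their number.

At the start of a round there are at most nine lists. Guess the scale $\mu$ that Lemma 2 gives for $A$. By averaging, there are a list $L$ and a run $K$ of $S$ such that the edges from the head of $L$ to $K\setminus A$ have $\mu$-measure at least $1/45$. Guess $L$ and the power of two $h$ with $h\le|K|<2h$.

Call the vertices whose numbers are multiples of $h$ *marks*. The *window* of a mark $z$ consists of the vertices in $[z-2h,z+2h]$. Each vertex lies in at most five windows. The run $K$ contains a mark $z^*$, and $K$ lies inside the window of $z^*$.

Scan $L$ in order. For each edge $uv$ at the current vertex $u$, add $\mu(uv)$ to a counter for every mark whose window contains $v$. A mark *fires* when its counter first reaches $1/45$. In particular, $z^*$ fires while the head of $L$ is being scanned.

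Call a mark *bad* if it fires while the head is being scanned and its window is not contained in $S$. At most 40 windows meet both sides. At the end of the head, the counters of windows disjoint from $S$ sum to at most $5\mu(E(A,V\setminus S))<20$. Hence there are at most $40+900$ bad marks.

The product of $|z-z^*|$ over the bad marks $z\ne z^*$ is at most $n^{940}$. So one of the first $O(\log n)$ primes does not divide it. Guess this prime and the residue of $z^*$, and keep only the fired marks with that residue. Every kept mark that fires before $z^*$ now has its window inside $S$.

Build two lists by going through the kept marks $z$ in order of firing. To the first list append $z,z+1,\dots,z+2h$. To the second append $z,z-1,\dots,z-2h$. Skip repeated or nonexistent vertices, and end a list just before its volume would exceed $\nu$. Until a list has passed from $z^*$ to the corresponding end of $K$, it contains only vertices of $S$, so it is not ended. The two heads therefore cover $K$.

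We store only nonzero counters, and each vertex is offered to a list at most five times. A round thus takes $\tilde O(\nu)$ time. ∎

**Lemma 5.** *Suppose we are given the order of Lemma 3, a vertex $s\in S^*$ and $\nu\ge\operatorname{vol}(S^*)$. With $O(1)$ guesses and $\tilde O(\nu)$ time, we obtain an 8-chain instance with at most $11\nu$ edges that captures $S^*$.*

*Proof.* Apply Lemma 4 to $S^*$. Let $R\supseteq S^*$ be the set of listed vertices other than the root. Contract $V\setminus R$ into a node $t$. The resulting graph $H$ has at most $11\nu$ edges, and can be built by reading only the edges at $R$. Put $t$ first, followed by $R$ in its old order. There are still at most eight changes. Apply Lemma 4 to the other side in $H$, starting from $t$ with volume bound $22\nu$.

The two collections of lists have the following property.

> (∗) If an interval $J$ of $H$ meets a side $S$, then for one of the lists of $S$, the first node of the list that lies in $J$ belongs to $S$.

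Indeed, any list whose head meets $J$ will do.

Call a sequence *sorted* if its nodes in $S^*$ form a prefix. We describe a procedure $\mathrm{Split}(J,j)$. Given an interval $J$ with exactly $j\ge1$ changes, it returns $j$ sorted sequences whose union is $J$.

- **$j=1$.** Guess which end of $J$ lies in $S^*$, and return $J$ read from that end.
- **$j$ even.** Both ends lie on one side. Using (∗), guess a list that supplies a node $v\in J$ of the other side. Cut $J$ into two intervals sharing $v$. Each contains a change. Guess their numbers of changes and recurse on both.
- **$j\ge3$ odd.** Guess the end in $S^*$ and read $J$ from it. For a power of two $h$, divide the gaps into consecutive blocks of $h$ gaps, the last possibly shorter. Regard each block as the interval spanned by its gaps. Guess the least $h$ for which one block $J^*$ contains all changes. Its two halves, which are blocks for $h/2$, contain $j_1,j_2\ge1$ changes. Guess these numbers. In *every* block, run $\mathrm{Split}(\cdot,j_1)$ on the first half and $\mathrm{Split}(\cdot,j_2)$ on the second, using the same guesses in all blocks. For $a=1,\dots,j$, concatenate the $a$-th sequences of the blocks, in block order.

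A call that cannot be carried out, because its guesses do not fit its interval, returns that interval and $j-1$ empty sequences.

In the odd case, the guesses need to be right only for $J^*$. All earlier blocks lie inside $S^*$ and all later blocks lie outside it, so the concatenations are sorted. Correctness follows by induction on $j$. Since guesses are shared between blocks, there are $O(j)$ of them. Intervals at the same recursion depth have no gap in common, so the time is $\tilde O(\nu)$.

Guess the number of changes in $H$ and run Split on the whole order. Remove $s$, $t$ and all but one occurrence of every other node. The sequences remain sorted. Add empty chains if there are fewer than eight. ∎

**Removing a chain.** Only this step uses the scorer.

**Lemma 6.** *Let $3\le k\le8$. Given a $k$-chain instance with $m'$ edges, with $O(1)$ guesses and $\tilde O(m'T)$ time we obtain a $(k-1)$-chain instance with at most $m'$ edges. We also obtain implicitly represented pairs of cost at most $b+2\beta$, each with an upper bound on its value. If the input captures $S^*$, then the output captures $S^*$ or one of these bounds is at most $\alpha\,\mathsf{OPT}$.*

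*Proof.* Let $Z$ be the set of edges joining different chains. Let $Y=Z\cap C^*$ have share $(x,y)$, and guess its scale $\mu$.

Consider the edges outside $Z$ that have an end in chain $a$. Let $X_a(p)$ consist of those with exactly one end among $s$ and the first $p$ nodes of that chain. Suppose $S^*$ takes $p_a$ nodes of chain $a$, and let $(x_a,y_a)$ be the share of $X_a(p_a)$. These sets and $Y$ are disjoint subsets of $C^*$, so
$$\sum_a x_a\le\mathsf{OPT}-x,\qquad \sum_a y_a\le b-y.$$
At most one chain has $x_a>(\mathsf{OPT}-x)/2$, and at most one has $y_a>(b-y)/2$. As $k\ge3$, we can guess a chain with
$$x_a+x/2\le\mathsf{OPT}/2,\qquad y_a+y/2\le b/2. \tag{1}$$
Write this chain as $u_1,\dots,u_\ell$, and put $X=X_a$ and $p^*=p_a$.

*Choosing leaders.* Let $\Lambda(p)$ be the $\mu$-measure of the edges of $Z$ at $u_1,\dots,u_p$. Put position $p\in\{0,\dots,\ell\}$ in *group* $\lfloor2\Lambda(p)\rfloor$. Each nonempty group $g$ is an interval $[p',p'']$. Let $Z_g$ consist of the edges of $Z$ at $u_{p'+1},\dots,u_{p''}$. Then $\mu(Z_g)<1/2$.

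Give position $p$ of group $g$ the score of $X(p)\cup Z_g$. Each edge belongs to these sets for an interval of positions, so $O(m')$ scorer operations suffice. The *leader* of a group is a position of least score. If $g^*$ is the group of $p^*$, then Lemma 1(b) with $\theta=1/2$ and (1) give
$$\operatorname{val}(X(p^*)\cup Z_{g^*},\,b/2)\le\mathsf{OPT}/2.$$
Hence $p^*$ has score at most $\alpha\,\mathsf{OPT}/2$.

In every group $g$ with at least two positions, take two positions $p<p'$ with the smallest scores. We have
$$\delta(\{u_{p+1},\dots,u_{p'}\})\subseteq X(p)\cup X(p')\cup Z_g.$$
Deleting the two selected sets from this cut gives a pair of cost at most $b+2\beta$. Record it, with the sum of the two scores as the bound on its value. If $p^*$ is not a leader, the bound recorded for $g^*$ is at most $\alpha\,\mathsf{OPT}$. So assume that $p^*$ is a leader.

*Contracting the chain.* Guess $g^*\bmod113$, and keep only the leaders of groups with this residue. Then $p^*$ is kept. Cut the chain at all kept positions. Merge the initial piece into $s$ and the final piece into $t$. Both merges respect the sides.

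Every other piece $P$ lies on one side, and its edges in $Z$ have measure more than $112/2=56$. One of the at most seven other chains receives measure at least 8 from $P$. Choose a weighted median $v$ on that chain. Thus the edges from $P$ to nodes at or before $v$ have measure at least 4, and so do those to nodes at or after $v$.

Since $S^*$ takes a prefix of that chain, one of these two edge sets would lie in $Y$ if $P$ and $v$ were on different sides. This contradicts $\mu(Y)<4$. We may therefore merge $P$ into $v$. Doing so for every piece removes the chain, and $S^*$ is still captured. ∎

**Finishing the proof.**

*Proof of Theorem 4.* Apply Lemma 3, and guess a power of two $\nu$ with $\nu/2<\operatorname{vol}(S^*)\le\nu$. Write the vertices in order, repeating each as many times as its degree. Take every $\lceil\nu/8\rceil$-th entry as a *seed*. There are at most $16m/\nu$ seeds. Some run of $S^*$ has volume more than $\nu/8$, so some seed lies in $S^*$.

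For each seed other than the root and of degree at most $\nu$, apply Lemma 5 and then Lemma 6 six times. Abandon any attempt that cannot be completed. Whether or not the seed lies in $S^*$, this takes $\tilde O(\nu T)$ time and produces $O(\nu)$ edges. Summing over seeds and guesses gives the claimed bounds.

Keep the recorded pair with the smallest bound, and recover it by repeating the computation that produced it. If no pair was recorded, use any cut with $F=\emptyset$. For a seed in $S^*$ and correct guesses, Lemmas 5 and 6 give (i) or (ii). ∎

## 3 Approximation for General Connectivity Interdiction

Fix a 2-chain instance with $n'$ nodes, $m'$ edges, and chains $u_1,\dots,u_\ell$ and $v_1,\dots,v_{\ell'}$. Put
$$C(i,j)=\delta(\{s,u_1,\dots,u_i,v_1,\dots,v_j\}).$$
The edges at any node form a cut of $G$, and so they cost more than $b$. Hence
$$n'\le2m',\qquad n'b\le2m'c_{\max}. \tag{2}$$

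*Rank* the edges by nonincreasing ratio $w(e)/c(e)$, breaking ties in a fixed way. Prefixes of an edge set always refer to this order. Let $E_\tau$ be the first $\tau$ edges of the instance. The fractional knapsack bound says that if $P$ is the shortest prefix of $X$ costing more than $B$, or $P=X$ when there is none, then
$$w(X\setminus P)\le\operatorname{val}(X,B),\qquad c(P)\le B+c_{\max}. \tag{3}$$

Order the nodes as $s,u_1,\dots,u_\ell,v_1,\dots,v_{\ell'},t$. Represent each edge by four coordinates: its two ends, its rank and its cost. Every edge set queried in this section and the next is a disjoint union of $O(1)$ boxes in these coordinates. A range tree, built in $\tilde O(m')$ time, returns the size, weight and cost of such a set in $\tilde O(1)$ time. With binary search, it also finds prefixes of a given size or cost.

**Monge matrices.** A matrix $f$ is *Monge* if $f(i,j')-f(i,j)$ is nonincreasing in $i$ whenever $j<j'$. The indicator of $u_pv_r\in C(i,j)$ is
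$$[i\ge p]+[j\ge r]-2[i\ge p][j\ge r],$$
which is Monge. The indicator of any other edge depends on at most one of $i$ and $j$. The Monge property is preserved by taking nonnegative combinations, by adding a function of the row or of the column, and by repeating a row or column in place.

The next two lemmas are proved in the appendix.

**Lemma 7 (Constrained Monge search).** *Let $f$ and $g$ be integer Monge matrices of the same shape, with $N$ rows and columns in total, whose entries can be evaluated in $\tilde O(1)$ time. For an integer $B$, we can find a cell minimizing $f$ subject to $g\le B$, or report that there is none, in $\tilde O(N)$ time.*

**Lemma 8.** *There is a $(1+\varepsilon,0)$-scorer with time $\tilde O(\varepsilon^{-2})$. In a 2-chain instance, a solution of value at most $(1+\varepsilon)\min_{i,j}\operatorname{val}(C(i,j),b)$ can be found in $\tilde O(m'/\varepsilon^2)$ time.*

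Lemma 7 applies once we have decided which edges between the chains are to be deleted. We next divide the cuts into regions in which few such decisions are needed.

**Grids.** A *grid* has rows with nondecreasing labels $i$ and columns with nondecreasing labels $j$. Labels may repeat. A cell with labels $i,j$ stands for the cut $C(i,j)$.

Let $Q$ be a contiguous square of cells, with row labels from $i_1$ to $i_2$ and column labels from $j_1$ to $j_2$. Its *moving* nodes are the $u_p$ with $i_1<p\le i_2$ and the $v_r$ with $j_1<r\le j_2$. We classify edges as follows.

- An *inner edge* joins a moving $u_p$ to a moving $v_r$.
- A *column edge* is any other edge at a moving $v_r$.
- All remaining edges are *row edges*.

Within $Q$, whether a row edge is cut depends only on the row, and likewise for column edges. A single cell has no inner edges.

To *subdivide* a grid, first repeat its last row and column until it is $N\times N$, where $N$ is the least power of two that suffices. The whole grid is the first current square. In each round, some current squares are split into quadrants, which become the next current squares. The others become *final*. The squares of one round are aligned and have equal side length. Those whose two block coordinates have the same sum form an *antidiagonal*.

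**Lemma 9.** *(a) If $Q\ne Q'$ lie on one antidiagonal, then every inner edge of $Q'$ belongs to every cut of $Q$ and is not inner to $Q$.*

*(b) If each round splits at most $q\ge1$ squares per antidiagonal, then the side lengths of all squares created sum to $O(qN\log 2N)$.*

*Proof.* For (a), let $u_pv_r$ be inner to $Q'$. If $Q$ has later rows and earlier columns, then $i\ge p$ and $j<r$ throughout $Q$. Otherwise $i<p$ and $j\ge r$ throughout $Q$. For (b), a round with side length $h$ has fewer than $2N/h$ antidiagonals, and each split creates total side length $2h$. ∎

**Lemma 10.** *Let $B$ and $\gamma$ be positive integers, and let $M=\lceil B/\gamma\rceil$. In $\tilde O(m'+n'M)$ time we can construct grids with $\tilde O(n'M)$ rows and columns in total, in which each cell has an implicit* default set *$D$ contained in its cut $C$. They have the following properties.*

*(a) In each grid, the matrices $w(C\setminus D)$ and $c(D)$ are Monge, and their entries can be evaluated in $\tilde O(1)$ time.*

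*(b) If $P=C(i,j)\cap E_\tau$ costs at most $B$, then some cell with labels $i,j$ has $D\supseteq P$ and $c(D)\le c(P)+3(\gamma-1)$.*

*Proof.* Subdivide the grid of all pairs $(i,j)$ as follows. The *limit* of a square is the largest $\tau\le m'$ such that its inner edges in $E_\tau$ cost at most $B$. On each antidiagonal split one square of least limit, unless the squares are single cells. By Lemma 9(b), the total side length is $\tilde O(n')$.

Fix a final square $Q$, and let $Z$ be its set of inner edges. For every cell of $Q$,
$$c(C(i,j)\cap E_\tau)\le B\quad\Longrightarrow\quad c(Z\cap E_\tau)\le B. \tag{4}$$
This is trivial if $Q$ is a single cell. Otherwise some square $Q'$ on the antidiagonal of $Q$ was split. Its inner edges lie in $C(i,j)$. So $\tau$ is at most the limit of $Q'$, which is at most the limit of $Q$.

Let $X(i)$ and $X'(j)$ be the row edges and column edges of $Q$ that lie in $C(i,j)$. For an edge set $X$, put $k_X(\tau)=\lceil c(X\cap E_\tau)/\gamma\rceil$, and let $X[k]$ be its longest prefix of cost at most $k\gamma$. Then
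$$X\cap E_\tau\subseteq X[k_X(\tau)],\qquad c\bigl(X[k_X(\tau)]\setminus E_\tau\bigr)\le\gamma-1. \tag{5}$$

For each value $k\le M$ attained by $k_Z$, let $[\tau_k,\tau'_k]$ be the interval on which it is attained. We build a grid $\Gamma(Q,k)$. Replace each row of $Q$, with label $i$, by one copy for every integer $k_1\le M$ with
$$k_{X(i)}(\tau_k)\le k_1\le k_{X(i)}(\tau'_k).$$
Replace each column in the same way by copies indexed by $k_2$, using $X'(j)$. Discard grids that have no cells. The default set of a cell is
$$D=X(i)[k_1]\ \cup\ X'(j)[k_2]\ \cup\ \bigl(Z[k]\cap C(i,j)\bigr).$$

The function $k_{X(i)}$ is monotone and the intervals $[\tau_k,\tau'_k]$ are disjoint. So a row of $Q$ has at most $2M+1$ copies over all $k$. The same holds for columns, which gives the size and time bounds.

In $\Gamma(Q,k)$ the set $Z[k]$ is fixed. Both matrices are therefore sums of a row term, a column term and a nonnegative combination of edge indicators. This proves (a).

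For (b), take a final square containing $(i,j)$. Choose $k=k_Z(\tau)$, $k_1=k_{X(i)}(\tau)$ and $k_2=k_{X'(j)}(\tau)$. All three are at most $M$, by (4) and the hypothesis. Now apply (5) to $Z$, $X(i)$ and $X'(j)$. ∎

**Proposition 1.** *A pair of value at most $\mathsf{OPT}$ and cost at most $b+2c_{\max}$ can be found with high probability in $\tilde O(m)$ time.*

*Proof.* Keep $X$ in a balanced search tree by rank, and select the prefix in (3) for budget $b/2$. This is a $(1,c_{\max})$-scorer with time $\tilde O(1)$. Apply Theorem 4. In case (ii), its pair is as required.

For each 2-chain instance, apply Lemma 10 with $B=b+c_{\max}$ and $\gamma=\lceil c_{\max}/3\rceil$. By (2), $n'M=O(m')$. Search every grid using Lemma 7 with cost bound $b+2c_{\max}$. If some $C(i,j)$ is an optimal cut, then (3) and Lemma 10(b) give a cell of value at most $\mathsf{OPT}$ and cost at most $b+c_{\max}+3(\gamma-1)\le b+2c_{\max}$. Return the pair of least value found. ∎

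*Proof of Theorem 2.* Theorem 4 and Lemma 8 give a solution of value at most $(1+\varepsilon)\mathsf{OPT}$ in $\tilde O(m/\varepsilon^2)$ time.

For the additive bound we exchange the roles of weights and costs. For an integer $\theta\ge1$, consider the instance with weights $c$, costs $w$ and budget $\theta$. Complementing the deleted set within its cut shows that this instance has optimum at most $b$ exactly when $\theta\ge\mathsf{OPT}$.

Run Proposition 1 on it, and *accept* $\theta$ if the returned pair $(C,F')$ satisfies $c(C\setminus F')\le b$. Every $\theta\ge\mathsf{OPT}$ is accepted. Binary search in $[1,w(E)]$ finds an accepted $\theta$ such that $\theta=1$ or $\theta-1$ was rejected. Thus $\theta\le\mathsf{OPT}$. In the original instance, $(C,C\setminus F')$ is a solution of value $w(F')\le\mathsf{OPT}+2w_{\max}$. Return the better of the two solutions. ∎

*Proof of Theorem 3.* Test feasibility by computing a minimum cut for $w_2$. Replace each edge $e$ by two parallel edges. The first has weight $w_1(e)$ and cost $b+1$. The second has weight $w_1(E)+1$ and cost $w_2(e)$. Omit edges of zero weight or zero cost.

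For $B\le b$, we have $\operatorname{val}(X,B)\le w_1(E)$ exactly when the edges of the second kind in $X$ cost at most $B$. In that case it is optimal to delete exactly those edges. Hence, for a feasible input, the two problems have the same optimal cuts.

Select all edges of the second kind if they cost at most $b/2$, and select nothing otherwise. This is a $(1,0)$-scorer with time $\tilde O(1)$. Apply Theorem 4. On each 2-chain instance, apply Lemma 7 to the matrices $w_1(C(i,j))$ and $w_2(C(i,j))$. The best of these cuts and the cut of the pair from Theorem 4 is optimal. ∎

## 4 Exact Algorithms for Small Edge Costs or Weights

We first assume that all costs are at most $\Delta$. An optimal deletion set is then close to a greedy one. The following lemma is standard [EW20, PRW21], and we include its short proof.

**Lemma 11 (Proximity).** *Let $B\ge0$ be an integer, and let $D$ be the longest prefix of $X$ of cost at most $B$. Some set $F$ attaining $\operatorname{val}(X,B)$ satisfies $|F\triangle D|<2\Delta$ and takes a prefix of the edges of each cost in $X$.*

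*Proof.* Assume $D\ne X$, and choose an optimal $F$ closest to $D$. Both sets have cost in $(B-\Delta,B]$.

Transform $D$ into $F$ one edge at a time. Add an edge when the net change in cost is at most zero, and remove one when it is positive. Once one kind of move runs out, the net change moves monotonically to its final value. So it always lies in $(-\Delta,\Delta]$.

If there are at least $2\Delta$ moves, some value of the net change repeats. The moves in between add and remove sets of equal cost. By the ranking, the removed set weighs at least as much as the added one. Undoing these moves gives an optimal set closer to $D$, a contradiction.

Finally, replace the edges of $F$ of each cost by the same number of first edges of that cost in $X$. This preserves optimality and does not increase the distance to $D$. ∎

**Lemma 12 (Tables).** *Let $D\subseteq X$. Suppose that for each cost we are given the $2\Delta$ lightest edges of $D$ and the $2\Delta$ heaviest edges of $X\setminus D$, or all of them if there are fewer. In $\tilde O(\Delta^4)$ time we can compute an implicit table of $O(\Delta^2)$ subsets of $X$, with their costs and weights relative to $D$. For every $F\subseteq X$ with $|F\triangle D|\le2\Delta$, some entry has cost $c(F)$ and weight at least $w(F)$.*

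*Proof.* By exchanging edges of equal cost, we may assume that $F\triangle D$ consists of given edges. Process these at most $4\Delta^2$ edges by dynamic programming. For each net change in cost in $[-2\Delta^2,2\Delta^2]$, store the largest net change in weight. All partial sums for $F\triangle D$ lie in this range. ∎

Keep $X$ in balanced search trees by rank, one for all edges and one for each cost. Lemmas 11 and 12 then compute $\operatorname{val}(X,\lfloor b/2\rfloor)$. This gives a **$(1,0)$-scorer with time $\tilde O(\Delta^4)$**.

### 4.1 The Schematic Algorithm

Consider a 2-chain instance. With $\gamma=1$ and $B=b$, Lemma 10 represents every greedy deletion set exactly. We subdivide its grids once more, so that the corrections of Lemma 11 never involve an inner edge. Rows and columns can then be corrected separately.

For a grid $\Gamma(Q,k)$, use the notation $Z$, $X(i)$, $X'(j)$ from the proof of Lemma 10. For each cost $\kappa\le\Delta$, define two implicit *queues*:

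- the edges of cost $\kappa$ in $Z\setminus Z[k]$, by increasing rank;
- the edges of cost $\kappa$ in $Z[k]$, by decreasing rank.

Let $Q'$ be a square in $\Gamma(Q,k)$. Its inner edges form a set $Z'\subseteq Z$. The cut $C$ of any cell of $Q'$ splits into three parts:

- the *row part*, consisting of $X(i)$ and the row edges of $Q'$ in $Z\cap C$;
- the *column part*, consisting of $X'(j)$ and the column edges of $Q'$ in $Z\cap C$;
- the set $Z'\cap C$.

The row part and its intersection with the default set depend only on the row. The same holds for columns.

> **Algorithm 1: exact search over two chains**
>
> 1. Build the grids of Lemma 10 with $\gamma=1$ and $B=b$.
> 2. Subdivide each grid by the following rule. For every antidiagonal and every queue, consider the squares that have an inner edge in the queue. Order them by their earliest such edge. Split the first $2\Delta$, or all of them if there are fewer.
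> 3. In each final square $Q'$, compute the table of Lemma 12 for every row part and column part, relative to its default deletions. Replace each row and column by one copy per table entry.
> 4. In a cell of the enlarged square, delete the row's entry, the column's entry, and $Z[k]\cap Z'\cap C$. Use Lemma 7 to minimize the value subject to cost at most $b$.
> 5. Return the best solution found.

**Lemma 13.** *Algorithm 1 returns a solution of value $\min_{i,j}\operatorname{val}(C(i,j),b)$.*

*Proof.* Each cell in Step 4 represents an actual pair. The value and cost matrices are Monge, because the decision for each edge of $Z'$ is fixed throughout the square. It remains to find a cell that attains the minimum.

Let $C$ be a minimizing cut. Let $D$ and $F$ be given by Lemma 11 for $X=C$ and $B=b$. By Lemma 10(b), some cell of some grid $\Gamma(Q,k)$ has cut $C$ and default set $D$. Let $Q'$ be the final square containing this cell.

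We claim that no inner edge $e$ of $Q'$ lies in $F\triangle D$. Suppose otherwise. Since $Q'$ was not split, $2\Delta$ other squares on its antidiagonal each have an inner edge that precedes $e$ in its queue. By Lemma 9(a), these $2\Delta$ edges are distinct and lie in $C$. They all have the same cost as $e$. Recall that $F$ takes a prefix of the edges of this cost.

- If $e\in F\setminus D$, these edges lie outside $D$ and have smaller rank than $e$. Hence they lie in $F$.
- If $e\in D\setminus F$, they lie in $D$ and have larger rank than $e$. Hence they lie outside $F$.

In both cases $|F\triangle D|>2\Delta$, a contradiction.

Thus $F$ differs from $D$ only in the row part and the column part. By Lemma 12, each of the two tables has an entry with the same cost as the corresponding part of $F$ and at least the same weight. The cell given by these entries has cost $c(F)\le b$ and value at most $w(C\setminus F)$. ∎

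### 4.2 Running Time

By (2), the grids of Step 1 have $\tilde O(n'b)=\tilde O(m'\Delta)$ rows and columns in total. Step 2 splits at most $4\Delta^2$ squares per antidiagonal. By Lemma 9(b), its squares have total side length $\tilde O(m'\Delta^3)$. Each square needs $O(\Delta)$ range searches to find its earliest inner edge in every queue.

In Step 3, each row or column needs $\tilde O(\Delta^2)$ time to retrieve the edges for Lemma 12, and $\tilde O(\Delta^4)$ time for its table. The total is $\tilde O(m'\Delta^7)$. Step 4 searches matrices with $\tilde O(m'\Delta^5)$ rows and columns in total. Only the best solution is written out, so Algorithm 1 takes $\tilde O(m'\Delta^7)$ time.

*Proof of Theorem 1.* Suppose that $\Delta=c_{\max}$. Apply Theorem 4 with the exact scorer above, and run Algorithm 1 on every resulting instance. The best of these solutions and the pair from Theorem 4 is optimal. The total time is $\tilde O(m\Delta^7)$.

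If $\Delta=w_{\max}$, exchange weights and costs and use the binary search from the proof of Theorem 2. The exchanged instances have costs at most $\Delta$, so we can solve them exactly. The search returns a solution of value at most $\theta\le\mathsf{OPT}$. ∎

## 5 Appendix

### 5.1 Proof of Lemma 7

Number the columns from 1. Replace $f(i,j)$ by $Nf(i,j)+j$, replace $g(i,j)$ by $Ng(i,j)+j$, and replace $B$ by $NB+N-1$. The matrices remain Monge, the feasible cells are the same, and every new minimizer is an old one. No row of either matrix now contains a tie.

A column *dominates* another in row $i$ if it is smaller there in both matrices. For an interval $J$ of columns, call $j\in J$ *alive* in row $i$ if no column of $J$ dominates it. We need two facts.

1. *Each column is alive in an interval of rows.* By the Monge property, domination by a later column persists in all later rows. Domination by an earlier column persists in all earlier rows.
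2. *Two columns have the same order by $g$ in all rows where both are alive.* For $j<j'$, the differences $f(i,j')-f(i,j)$ and $g(i,j')-g(i,j)$ have opposite signs in such a row. The one that is negative in the first such row stays negative.

Suppose the alive intervals for $J$ are known. Store them in a segment tree over the rows, creating only the tree nodes that are needed. Each column is stored at $O(\log N)$ tree nodes. The columns at one tree node are alive throughout its range of rows. By fact 2, they can be sorted once so that $g$ increases and $f$ decreases in every row of that range. This takes $\tilde O(|J|)$ time.

The structure computes
$$q_J(i,z)=\min\{f(i,j):j\in J,\ g(i,j)\le z\}$$
in $\tilde O(1)$ time, with value $\infty$ if no column qualifies. Indeed, a minimizing column is alive in row $i$. So it suffices to visit each tree node whose range contains $i$, and to find by binary search its last column with $g(i,j)\le z$.

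We compute the alive intervals by divide and conquer on the columns. A single column is alive in every row. Let $J$ have left half $J_1$ and right half $J_2$, whose structures are already built. A column $j\in J_1$ is dominated from $J_2$ in row $i$ exactly when
$$q_{J_2}(i,g(i,j))<f(i,j).$$
These rows form a suffix, which binary search finds. Removing them from the alive interval of $j$ in $J_1$ gives its alive interval in $J$. Columns of $J_2$ are treated symmetrically, by removing a prefix.

Each level of the recursion takes $\tilde O(N)$ time. Finally, evaluate $q_J(i,B)$ for the full column range $J$ and every row $i$. ∎

### 5.2 Data Structures for Lemma 8

A *profile* is a set of points (value, cost), each representing a choice of deletions. To *thin* a profile, group its points by value into the classes $\{0\}$ and $[(1+\eta)^a,(1+\eta)^{a+1})$ for $a\ge0$, and keep a cheapest point in each class. This leaves $\tilde O(1/\eta)$ points. Every old point is replaced by one of no greater cost and at most $1+\eta$ times the value.

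The *sum* of the profiles of two disjoint edge sets consists of all pairwise sums, thinned. It takes $\tilde O(\eta^{-2})$ time. The empty edge set has profile $\{(0,0)\}$. By induction, an expression of depth $d$ in sums and thinned unions loses a factor of at most $(1+\eta)^d$ in value and nothing in cost. Our expressions have depth $O(\log m)$, so we choose $\eta=\Theta(\varepsilon/\log 2m)$ to make the total factor at most $1+\varepsilon$.

**The scorer.** Keep the edges of $X$ at the leaves of a balanced search tree. The leaf of $e$ has profile $\{(w(e),0),(0,c(e))\}$. Each internal node stores the sum of its children's profiles. An update recomputes $O(\log m)$ profiles. The score is the least value at the root among points of cost at most $b/2$, so it is at most $(1+\varepsilon)\operatorname{val}(X,b/2)$. Back pointers recover the selected set.

**Two chains.** For fixed $i$, each edge lies in $C(i,j)$ for an interval of values of $j$. Store these intervals in a segment tree over $j$. Then $C(i,j)$ is the disjoint union of the edge sets stored on the path from the root to leaf $j$.

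At each tree node, maintain the profile of its own edges as in the scorer. Also maintain a *combined* profile, which is the sum of its own profile and the union of its children's combined profiles. At a leaf, the combined profile is just its own profile. The combined profile at the root represents all choices of $j$ and of deletions in $C(i,j)$, up to a factor $1+\varepsilon$ in value.

Sweep $i$ from $0$ to $\ell$. The interval of an edge changes only when the sweep passes one of its ends. So there are $O(m')$ updates, each taking $\tilde O(\varepsilon^{-2})$ time. For each $i$, read the best point of cost at most $b$ at the root. Repeat the sweep up to the best $i$ and follow back pointers to obtain the solution. ∎
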